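\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Running example}

\newcommand{\alldiff}{\textsc{AllDifferent}}
\newcommand{\oalldiff}{\textsc{OverlappingAllDiff}}
\newcommand{\soalldiff}{\textsc{SoftOverlappingAllDiff}}

\title{The Limits of Convexity for Conjunctions of \alldiff{} Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two overlapping \alldiff{} constraints can be solved in polynomial time when all domains are intervals of integers, that is, when the variable/value graph is convex. We show that this result has little room for extension. First, it does not extend to over-constrained problems. On convex graphs with $n$ variables, the least number of variables that must be left unassigned is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ for every fixed $0<\varepsilon<1$. In particular, maximum simultaneous matching is NP-hard on convex graphs. Second, it does not extend to partially ordered values. Finding a solution is NP-hard for interval domains as soon as the order forks once. This leads to a dichotomy for domains that are connected in a given graph from a fixed minor-closed class. The problem is polynomial if the class omits some star and some subdivided claw, and NP-complete otherwise. We also give a weighted Hall theorem for convex graphs with $d$ values, and show that integer weights up to $\lceil d/2\rceil$ are sufficient and sometimes necessary.
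\end{abstract}

\section{Introduction}

The \alldiff{} constraint owes much of its usefulness to matching theory. Its solutions are matchings between variables and values, so it can be propagated in polynomial time whatever the shape of the domains \citep{regin}. The same theory helps when there is no solution (e.g.\ ``how few exams must be cancelled?''). A maximum matching answers this question, and gives a propagator for a soft version of the constraint \citep{petit}. For interval domains a greedy algorithm is enough \citep{glover}.

Two \alldiff{} constraints with common variables are harder. Their solutions are \emph{simultaneous} matchings. Deciding whether one exists is NP-complete, and finding a largest partial one is APX-hard \citep{kutz}. \citet{bessiere} found a tractable case. If all domains are intervals, existence can be decided in polynomial time, and so bound consistency can be enforced in polynomial time. They derived this from an extension of Hall's theorem whose condition later turned out not to be sufficient \citep{fockaert}. The tractability result is nevertheless correct. It follows from the difference constraints that \citet{durr} used for a related scheduling problem of \citet{baptiste}.

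We ask how far this tractable case extends. One direction is from perfect to maximum matchings. For a single constraint this step costs nothing. Our main result is that for two constraints with interval domains, the least number of unassigned variables can encode the least weight of a satisfying assignment of any monotone formula (Theorem~\ref{thm:def}). It is therefore easy to tell whether this number is zero, but NP-hard to approximate it within $2^{\log^{1-\varepsilon}n}$. To our knowledge, not even NP-hardness of the exact problem was known.

The other direction is to relax the total order on values. Many problems that are polynomial on convex bipartite graphs stay polynomial when the line of values is replaced by a cycle or by a tree with three leaves. \citet{bonomo} explain this by bounding the mim-width of such graphs. We show that simultaneous matching is polynomial for the cycle but NP-complete for the tree (Lemma~\ref{lem:cyclic} and Theorem~\ref{thm:fork}). We then classify all minor-closed classes of graphs on the values (Theorem~\ref{thm:dich}).

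We begin with a weighted Hall condition that is exact on convex graphs, and determine how large its weights must be (Theorem~\ref{thm:hall}). The extremal example is a spiral of nested domains. The same spiral drives the proof of our main result.

\section{Formal background}

\textbf{Constraint programming.}
Each variable $X$ has a nonempty domain $D(X)$. The constraint \oalldiff{} on two sets of variables $S$ and $T$ requires distinct values within $S$ and distinct values within $T$. A \emph{bound support} is a satisfying assignment in which each variable lies between its own bounds. Enforcing \emph{bound consistency} (BC) removes the bounds that occur in no bound support, and fails iff there is no bound support. When all domains are intervals, bound supports are just solutions.

\medskip\noindent
\textbf{Graph theory.}
Following \citet{bessiere}, we view an instance as an \emph{overlapping bipartite graph} $G$ between the variables $A=S\cup T$ and the values $B$. The neighborhood of $X$ is $D(X)$. We write $n=|A|$ and $d=|B|$. The variables fall into three \emph{groups}, $A^S=S\setminus T$, $A^T=T\setminus S$ and $A^{ST}=S\cap T$. The index $g$ ranges over $S$, $T$ and $ST$.

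\begin{definition}
A \emph{simultaneous matching} of $G$ is a solution of \oalldiff{}. The \emph{deficiency} of $G$ is the least size of a set $Z\subseteq A$ such that $G-Z$ has a simultaneous matching.
\end{definition}

Thus a \emph{maximum} simultaneous matching leaves exactly as many variables unassigned as the deficiency.

\begin{definition}
Let $H$ be a graph on $B$. Then $G$ is \emph{$H$-convex} if every domain induces a connected subgraph of $H$. It is \emph{convex} if $B=[1,d]$ and every domain is an interval.
\end{definition}

For $I\subseteq B$, let $c^g(I)$ be the number of variables in $A^g$ whose domain is contained in $I$. For $U\subseteq B$, let $U^{ST}=U$ and $U^S=U^T=B\setminus U$. We think of $U$ as the values reserved for the shared variables.

\begin{lemma}\label{lem:split}
$G$ has a simultaneous matching iff some $U\subseteq B$ satisfies
\begin{equation}\label{eq:split}
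|U^g\cap I|\ \ge\ c^g(I)\qquad\text{for all $g$ and all $I\subseteq B$.}
\end{equation}
If $G$ is $H$-convex, it suffices to check the sets $I$ that are connected in $H$. If any two domains of $A^g$ are nested or disjoint, it suffices for this $g$ to check the sets $I$ that are domains of $A^g$.
\end{lemma}

\begin{proof}
A simultaneous matching exists iff, for some $U$, each group $A^g$ can be matched into $U^g$. By Hall's theorem \citep{hall}, this is \eqref{eq:split}. The inequality for $I$ follows by adding those for the components of $H[I]$ in the first special case, and those for the maximal domains inside $I$ in the second.
\end{proof}

\noindent
\textbf{Complexity.}
To avoid confusion we call Boolean variables \emph{letters}. A \emph{monotone formula} $\varphi$ is built from letters with $\wedge$ and $\vee$. Let $\tau(\varphi)$ be the least number of true letters in a satisfying assignment. We use the following results.
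\begin{itemize}
\item For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\tau(\varphi)$ within a factor of $2^{\log^{1-\varepsilon}|\varphi|}$ \citep{dinur}.
\item For $\varphi$ in conjunctive normal form (CNF), deciding $\tau(\varphi)\le k$ is the Hitting Set problem. It is W[2]-hard in $k$ \citep{downey}. Under the Exponential Time Hypothesis (ETH) it has no $f(k)|\varphi|^{o(k)}$ time algorithm for any computable $f$ \citep{chen}.
\end{itemize}
The Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, satisfiability of a CNF formula $\varphi$ with $h$ letters cannot be decided in time $(2-\varepsilon)^h|\varphi|^{O(1)}$ \citep{ip}.

\begin{example}
Six exams are to be held over five days, and nobody may sit two on one day. One student takes $X_1,\dots,X_5$. Another takes $X_1$, $X_3$, $X_5$ and $Y$. The possible days are:
\[
\begin{array}{cc|ccccc}
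 & &1&2&3&4&5\\ \hline
A^{ST}&X_1& & &\ast& & \\
A^{S}&X_2& & &\ast&\ast& \\
A^{ST}&X_3& &\ast&\ast&\ast& \\
A^{S}&X_4& &\ast&\ast&\ast&\ast\\
A^{ST}&X_5&\ast&\ast&\ast&\ast&\ast\\ \hline
A^{T}&Y&\ast&\ast&\ast& &
\end{array}
\]
The first student forces $X_1,\dots,X_5$ onto days $3,4,2,5,1$. This leaves no day for $Y$, so the deficiency is $1$.
\end{example}

\section{Simultaneous Matching in Convex Graphs}

We first characterize the convex graphs of deficiency zero. We then show how to encode an arbitrary directed graph in interval domains, and use this to prove that the deficiency is hard to approximate.

\subsection{A weighted Hall theorem}

A \emph{weighting} is a pair of functions $\alpha^S,\alpha^T$ from $B$ to the nonnegative integers. We put $\alpha^{ST}=\alpha^S+\alpha^T$ and call $\max_v\alpha^{ST}(v)$ the \emph{height}. In a simultaneous matching, a value is taken by one shared variable, or by at most one variable from each of the other groups. Hence every graph with a simultaneous matching satisfies
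\begin{equation}\label{eq:hall}
\sum_g\ \sum_{X\in A^g}\ \min_{v\in D(X)}\alpha^g(v)\ \le\ \sum_{v\in B}\alpha^{ST}(v).
\end{equation}

The condition of \citet{bessiere} is that $|P|\le|N(P)|+|N(P^S)\cap N(P^T)|$ for all $P\subseteq A$, where $N$ denotes the neighborhood and $P^g=P\cap A^g$. It follows from \eqref{eq:hall} for weightings of height at most $2$. Indeed, let $\alpha^T$ be the indicator of $N(P^T)$ and $\alpha^S$ that of $N(P^S)\cup(N(P)\setminus N(P^T))$. We show that no bounded height is enough, even on convex graphs.

\begin{theorem}\label{thm:hall}
A convex graph with $d$ values has a simultaneous matching iff \eqref{eq:hall} holds for all weightings of height at most $\lceil d/2\rceil$. For every $d\ge1$, some convex graph with $d$ values has no simultaneous matching but satisfies \eqref{eq:hall} for all weightings of smaller height.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.}
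As in \citet{durr}, we describe $U$ by the counts $p_j=|U\cap[1,j]|$. For $I=[i+1,j]$, condition \eqref{eq:split} reads
\[
p_j\le p_i+|I|-c^S(I),\qquad p_j\le p_i+|I|-c^T(I),\qquad p_i\le p_j-c^{ST}(I).
\]
These inequalities imply $0\le p_j-p_{j-1}\le1$, so each integer solution defines a set $U$. View them as arcs on the points $0,\dots,d$. Arcs of types $S$ and $T$ go from $i$ to $j$ and have length $|I|-c^g(I)$. An arc of type $ST$ goes from $j$ to $i$ and has length $-c^{ST}(I)$.

If there is no simultaneous matching, there is a simple cycle of negative length. Let $\alpha^g(v)$ count its arcs of type $g$ whose interval contains $v$. The cycle passes over $v$ equally often in both directions, so $\alpha^{ST}=\alpha^S+\alpha^T$. It has at most $d+1$ arcs, so the height is at most $\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$. The terms $|I|$ along the cycle add up to the right side of \eqref{eq:hall}. The terms $c^g(I)$ add up to at most the left side, since each $X\in A^g$ is counted at most $\min_{v\in D(X)}\alpha^g(v)$ times. Hence \eqref{eq:hall} fails.

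\textbf{Lower bound.}
Let $m=\lceil d/2\rceil$. List the values in $[1,2m-1]$ as $v_1,\dots,v_{2m-1}$, where $v_{2i+1}=m-i$ and $v_{2i}=m+i$. Let $X_j$ have the interval $\{v_1,\dots,v_j\}$ as its domain. Put it in $A^{ST}$ for odd $j$ and in $A^S$ for even $j$. Let $Y\in A^T$ have domain $[1,m]$, which consists of the $v_j$ with $j$ odd. The constraint on $S$ forces $X_j=v_j$, and no value remains for $Y$.

Take any weighting that violates \eqref{eq:hall}. Let $b$ be the term of $Y$ on the left side and $\mu_j$ the term of $X_j$. Put $a_j=\alpha^{ST}(v_j)$ and $\delta_j=a_j-\mu_j\ge0$. The violation gives $b>\sum_j\delta_j$, so $b\ge1$. For odd $j>1$ we have $\mu_j\le a_{j-1}$. For even $j$ we have $\mu_j\le\alpha^S(v_{j-1})\le a_{j-1}-b$. Chaining these inequalities gives
\[
b\ \le\ a_{2m-1}\ \le\ a_1-(m-1)b+\sum_j\delta_j .
\]
Thus $a_1>(m-1)b\ge m-1$, and the height is at least $m$.
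\end{proof}

Negative cycles can be detected in polynomial time. The first half of the proof therefore also confirms that simultaneous matching is polynomial on convex graphs.

\begin{example}
This is the case $m=3$, so it satisfies the condition of Bessiere et al. The weighting $\alpha^S=(0,1,2,2,1)$, $\alpha^T=(1,1,1,0,0)$ has height $3$ and gives $10>9$ in \eqref{eq:hall}. Now cancel the innermost exam $X_1$. We can hold $X_2,\dots,X_5$ on days $3,4,2,5$, and this frees all \emph{three} days of $Y$ at once. A spiral thus multiplies the effect of removing one variable.
\end{example}

\subsection{Encoding directed graphs}

The proof above turned domains into arcs. We now go in the opposite direction.

\begin{definition}
A \emph{diagram} is a directed graph on points $0,\dots,N$ of a line. Each arc has a type. Arcs of types $S$ and $T$ point right, and arcs of type $ST$ point left. We require that
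\begin{enumerate}
\item[(i)] no two arcs of the same type cross, that is, have ends $i,j$ and $i',j'$ with $i<i'<j<j'$;
\item[(ii)] every arc has an end that it shares with no other arc of its type.
\end{enumerate}
\end{definition}

Take a diagram with $M\ge1$ arcs, an integer $R\ge1$, and an integer \emph{demand} $r_e\in[0,R]$ for each arc $e$. We define a convex graph as follows. Let $K=2MR$. The values form $N$ consecutive \emph{blocks} of $2K$ values each, with block $j$ between points $j-1$ and $j$. The \emph{span} $I_e$ of an arc $e$ is the union of the blocks between its ends. Write $f\preceq e$ if $f$ has the same type as $e$ and $I_f\subseteq I_e$. An arc $e$ of type $g$ \emph{owns} $n_e$ variables of $A^g$, each with domain $I_e$. The numbers $n_e$ are determined by
\begin{equation}\label{eq:count}
\sum_{f\preceq e}n_f\ =\ |I_e|/2+r_e .
\end{equation}

These numbers are positive. By (i), the maximal arcs $f\prec e$ have disjoint spans. By (ii), these spans miss the first or the last block of $I_e$. Subtracting their equations from that of $e$ gives $n_e\ge K-MR\ge R$. The size of the graph is polynomial in $N$, $M$ and $R$. Any two domains in one group are nested or disjoint.

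For a set $U$ of values and an arc $e$ of type $g$, the \emph{surplus} of $e$ is
\[
s_U(e)=|U^g\cap I_e|-|I_e|/2 .
\]

\begin{lemma}\label{lem:surplus}
\begin{enumerate}
\item[(a)] For every $U$, the surpluses along any directed cycle add up to $0$.
\item[(b)] Let $t_e\in[-R,R]$ be integers whose sum along each simple directed cycle is at most $0$. Then some $U$ has $s_U(e)\ge t_e$ for all $e$. Moreover, $U$ can be chosen so that every block has at least $R$ values in $U$ and at least $R$ values outside $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose numbers $y_0,\dots,y_N$ such that block $j$ has $K+y_j-y_{j-1}$ values in $U$. Then an arc from $i$ to $j$ has surplus $y_i-y_j$, whichever its type. This proves (a).

For (b), let $y_i$ be the largest sum of $t$ along a directed walk that starts at $i$, allowing the empty walk. No cycle has a positive sum, so a simple path attains the maximum and $0\le y_i\le MR$. Every arc $e$ from $i$ to $j$ has $y_i\ge t_e+y_j$. Put $K+y_j-y_{j-1}$ values of block $j$ into $U$. This number lies between $MR$ and $3MR$, and the block has $4MR$ values.
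\end{proof}

Next we draw an arbitrary directed graph $\Gamma$ as a diagram. Loops and parallel edges are allowed. The idea comes from the classical fact that every graph has a subdivision with a three-page book embedding \citep{bernhart}. Here each page has a prescribed direction, and we add spirals.

We create points from left to right. Each edge of $\Gamma$ becomes a directed path, its \emph{strand}. Between steps, each strand ends in one \emph{open} arc of type $S$ or $T$, whose right end is not yet chosen. We keep the strands on two stacks, $S$ and $T$, according to this type.

\medskip\noindent
\textbf{Start.}
Order the vertices of $\Gamma$ as $w_1,\dots,w_\nu$ and create points $w_1^-,\dots,w_\nu^-$. At each $w^-$, open an arc of type $T$ for every edge leaving $w$, and push its strand on stack $T$.

\medskip\noindent
\textbf{Moves.}
A \emph{move with $L\ge1$ turns} takes the top $a$ strands from one stack, the source, to the other, the target. It creates the points
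\[
p_{La}<\dots<p_2<p_1<q_1<q_2<\dots<q_{La}.
\]
The \emph{arcs of the move} are $q_j\to p_j$ of type $ST$ for all $j$, and $p_j\to q_{j-a}$ of the source type for all $j>a$. For $1\le i\le a$, the open arc of the $i$th strand from the top is closed at $q_{(L-1)a+i}$. From there the strand spirals inwards:
\[
q_{(L-1)a+i}\to p_{(L-1)a+i}\to q_{(L-2)a+i}\to\dots\to q_i\to p_i .
\]
At $p_i$ it opens an arc of the target type. The $a$ strands are now on top of the target stack, in the same order as before. Each has used $L$ arcs of type $ST$, and the spans of all these arcs contain that of $q_1\to p_1$. A move with one turn is \emph{plain}. We always begin with two plain moves that take all strands to $S$ and back. Between moves we may also create isolated points.

\medskip\noindent
\textbf{Finish.}
Arrange all strands on $T$, with the edges entering $w_\nu$ on top, then those entering $w_{\nu-1}$, and so on. Create points $w_\nu^+,\dots,w_1^+$. At each $w^+$, close the open arcs of the edges entering $w$. Add a \emph{return arc} $w^+\to w^-$ of type $ST$.

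\begin{lemma}\label{lem:draw}
When all strands are on $T$, they can be put in any order on $T$ by polynomially many plain moves. Any sequence of steps as above yields a diagram. Its simple directed cycles are obtained from those of $\Gamma$ by replacing edges with strands and vertices with return arcs.
\end{lemma}

\begin{proof}
To exchange the strands at depths $i$ and $i+1$, move the top $i+1$ strands to $S$ one at a time. Bring two back in a single move, and then the others one at a time. Any order is reached by quadratically many such exchanges.

Scanning from left to right, the arcs of type $S$ are opened and closed in last-in first-out order, and so are those of type $T$. The $ST$ arcs of one move are nested, and different moves occupy disjoint parts of the line. The return arcs are nested and enclose all moves. This gives (i). Each point of a move meets exactly two arcs, of different types. Every arc other than a return arc has an end at such a point, and a return arc is the only $ST$ arc at its ends. This gives (ii). Finally, apart from isolated points, the diagram is obtained from $\Gamma$ by splitting each vertex into an arc and subdividing each edge.
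\end{proof}

\subsection{Removing variables}

Let $Z$ be a set of variables in the convex graph of a diagram. We say that an arc $e$ \emph{counts} the variables owned by arcs $f\preceq e$. Let $z_e$ be the number of variables of $Z$ that $e$ counts. By Lemma~\ref{lem:split} and \eqref{eq:count}, $G-Z$ has a simultaneous matching iff some $U$ satisfies
\begin{equation}\label{eq:remove}
s_U(e)\ \ge\ r_e-z_e\qquad\text{for all arcs $e$.}
\end{equation}
Removing a variable at the center of a spiral relaxes these inequalities many times along every strand in the spiral. We use one spiral for each letter of a formula.

\begin{theorem}\label{thm:def}
Given a monotone formula $\varphi$, one can construct in polynomial time a convex overlapping bipartite graph whose deficiency is exactly $\tau(\varphi)$. In this graph, any two domains in the same group are nested or disjoint.
\end{theorem}

\begin{proof}
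\textbf{Construction.}
Translate $\varphi$ into an acyclic network with a source and a sink. An occurrence of a letter is an edge labeled with that letter. A disjunction is a series composition and a conjunction is a parallel composition. By induction, an assignment satisfies $\varphi$ iff every path from source to sink has an edge with a true label. Identify the source with the sink to obtain $\Gamma$. Then an assignment satisfies $\varphi$ iff every simple directed cycle of $\Gamma$ has an edge with a true label.

Let $\lambda$ be the number of letters that occur in $\varphi$, and $\nu$ the number of vertices of $\Gamma$. Note that $\tau(\varphi)\le\lambda$. Put
\[
R=2\lambda+1,\qquad L=R\nu .
\]
Draw $\Gamma$ with the following moves for each letter in turn. First bring the strands labeled with this letter to the top of $T$ by plain moves. Then take them to $S$ in one move with $L$ turns, the \emph{selector} of the letter. Then take them back by a plain move. Each strand passes through exactly one selector. Give each return arc demand $R$ and every other arc demand $0$. Let $G$ be the convex graph of this diagram. By Lemma~\ref{lem:draw}, the construction takes polynomial time.

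\textbf{The deficiency is at most $\tau(\varphi)$.}
Take a satisfying assignment with $\tau(\varphi)$ true letters. For each true letter, put into $Z$ one variable owned by the arc $q_1\to p_1$ of its selector. Then $0\le z_e\le\lambda$, so $t_e=r_e-z_e$ lies in $[-R,R]$.

A simple cycle of the diagram has at most $\nu$ return arcs, so its demands add up to at most $L$. The cycle contains a strand with a true label. This strand has $L$ arcs of type $ST$ in its selector, and each has $z_e\ge1$. Hence the sum of $t$ along the cycle is at most $0$. By Lemma~\ref{lem:surplus}(b), some $U$ satisfies \eqref{eq:remove}.

\textbf{The deficiency is at least $\tau(\varphi)$.}
Suppose that $Z$ and $U$ satisfy \eqref{eq:remove} and $|Z|<\tau(\varphi)$. Make a letter true iff some arc of its selector owns a variable of $Z$. At most $|Z|$ letters are true, so $\varphi$ is false. Hence $\Gamma$ has a simple cycle, say with $j\ge1$ edges, on which no label is true.

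Consider the strand of one of these edges together with the return arc that follows it. We claim that each $X\in Z$ is counted by at most two arcs of this path. An arc of a move counts only variables owned by arcs of the same move. So no arc of the strand's selector counts $X$. There are two cases for the other arcs.
\begin{itemize}
\item Let $X\in A^{ST}$. The other $ST$ arcs of the path are the return arc and one arc in each plain move of the strand. The latter have disjoint spans, so at most two arcs count $X$.
\item Let $X\in A^S\cup A^T$. The other arcs of types $S$ and $T$ lead from one step of the construction to a later one, and their types alternate along the strand. Each is closed before the next of the same type is opened. Those of one type thus have disjoint spans, and at most one counts $X$.
\end{itemize}
This proves the claim. Now add \eqref{eq:remove} along the corresponding cycle of the diagram. Lemma~\ref{lem:surplus}(a) gives
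\[
0\ \ge\ jR-2j|Z|\ \ge\ j(R-2\lambda)\ >\ 0,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{cor:def}
The following hold on convex overlapping bipartite graphs.
\begin{enumerate}
\item[(a)] Finding a maximum simultaneous matching is NP-hard.
\item[(b)] For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the deficiency within $2^{\log^{1-\varepsilon}n}$.
\item[(c)] Deciding whether the deficiency is at most $k$ is W[2]-hard in $k$. Under ETH it cannot be done in time $f(k)(n+d)^{o(k)}$ for any computable $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:def} preserves the optimum, and $n+d\le|\varphi|^{O(1)}$. For (b), note that $\log^{1-\varepsilon}n\le\log^{1-\varepsilon/2}|\varphi|$ once $|\varphi|$ is large.
\end{proof}

Trying all sets of at most $k$ variables takes time $n^k(n+d)^{O(1)}$. Under ETH, this exponent is therefore optimal up to a constant factor.

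The corollary also has a scheduling interpretation. Variables are unit-time tasks with release dates and due dates, and each needs one or both of two dedicated processors. Start times can be rounded down to integers, so the deficiency is the least number of late tasks. Hence $P2\,|\,\mathit{fix}_j,r_j,p_j=1\,|\sum U_j$ is strongly NP-hard. The closest hardness result we know is that of \citet{heeger}, for equal-length jobs on identical machines whose number is part of the input.

\section{Extending the overlapping \alldiff{} constraint}

We now draw the consequences for propagation. We start with a soft version of the constraint, in the style of \citet{petit}, and then change the order on the values.

\begin{definition}
\soalldiff{} on $S$, $T$ and a cost variable $C$ holds iff \oalldiff{} holds after at most $C$ variables are discarded.
\end{definition}

If all domains are intervals and $D(C)=\{k\}$, a bound support exists iff the deficiency is at most $k$. Corollary~\ref{cor:def} thus gives the following.

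\begin{corollary}
Enforcing BC on \soalldiff{} is NP-hard.
\end{corollary}

\subsection{Cyclic and partial orders}

Difference constraints can handle somewhat more than a line of values. A \emph{cyclic interval} is a set of consecutive elements in a cyclic order. It may be empty or contain every element.

\begin{lemma}\label{lem:cyclic}
Let $G$ be $H$-convex. Suppose we are given a family $\mathcal I$ that includes all connected sets of $H$, a set $Q\subseteq B$, and a cyclic order on $B\setminus Q$ in which $I\setminus Q$ is a cyclic interval for every $I\in\mathcal I$. Then the existence of a simultaneous matching can be decided in time $2^{|Q|}(n+d+|\mathcal I|)^{O(1)}$. In particular, the problem is polynomial when $H$ is a cycle.
\end{lemma}

\begin{proof}
Try every choice of the set $U\cap Q$ and of the number $u=|U\setminus Q|$. Number the values of $B\setminus Q$ from $1$ to $d'$ along the cyclic order, and let $p_j$ count the values of $U$ among the first $j$. A cyclic interval contains $p_j-p_i$ values of $U$ for suitable $i$ and $j$, or $u+p_j-p_i$ if it wraps around. So each inequality \eqref{eq:split} with $I\in\mathcal I$ is a difference constraint with an integer constant. So are the conditions $0\le p_j-p_{j-1}\le1$ and $p_{d'}-p_0=u$. The system has an integer solution iff it has no negative cycle. When $H$ is a cycle, take $Q=\emptyset$.
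\end{proof}

Bounds also make sense in a partial order, where the interval $[l,u]$ is $\{v: l\le v\le u\}$. A \emph{fork} is a partial order made of three nonempty chains: a \emph{stem}, and two \emph{branches} that lie above the stem and are incomparable with each other. Its Hasse diagram is a path or a subdivision of the claw $K_{1,3}$. We call such a subdivision a \emph{triad}.

\begin{theorem}\label{thm:fork}
Deciding whether \oalldiff{} has a solution is NP-complete when the values form a fork and all domains are intervals. If one branch has $h$ values, the problem can be solved in time $2^h(n+d)^{O(1)}$. Under SETH it cannot be solved in time $(2-\varepsilon)^h(n+d)^{O(1)}$ for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
Membership in NP is clear. The Hasse diagram has $O(d^3)$ connected sets, so the algorithm follows from Lemma~\ref{lem:cyclic} with $Q$ equal to the branch. Both lower bounds follow from a polynomial reduction that turns a CNF formula with letters $x_1,\dots,x_h$ and nonempty clauses into an instance with a branch $b_1<\dots<b_h$.

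\textbf{Construction.}
Let $\Gamma$ consist of disjoint directed cycles, one for each clause, with one edge for each literal of the clause. Each occurrence of a literal thus has a strand, and a return arc that follows the strand. We give each of these a number, its \emph{reach}:
\[
\begin{array}{c|cc}
\text{literal}&\text{reach of the return arc}&\text{reach of the strand}\\ \hline
x_i&i&i-1\\
\neg x_i&i-1&i
\end{array}
\]
Order the vertices of $\Gamma$ so that the reaches of the return arcs do not increase from the outermost to the innermost. Sort the strands on $T$ so that their reaches do not increase from bottom to top. Then create an isolated point $F$ and finish the drawing.

The arcs that pass over $F$ are the return arcs and one arc of type $T$ from each strand. For such an arc $e$, let $\rho_e$ be the corresponding reach. For all other arcs let $\rho_e=0$. Put
\[
J_e=I_e\cup\{b_1,\dots,b_{\rho_e}\}.
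\]
By the choice of the two orders, $f\preceq e$ implies $J_f\subseteq J_e$. Arcs with disjoint spans have disjoint sets $J_e$, since at most one of them passes over $F$.

Give the return arc of each occurrence of $x_i$ or $\neg x_i$ the demand $i-1$. Raise this by $1$ for one occurrence in each clause. All other demands are $0$. Take the convex graph of this diagram with $R=h$. The values left of $F$ form the stem, and those right of $F$ form one branch. The new values $b_1,\dots,b_h$ form the other branch. Each arc $e$ over $F$ owns at least $h$ variables. Call $h$ of them \emph{special}, and change their domain to the part of $I_e$ in the stem together with $\{b_1,\dots,b_{\rho_e}\}$. Every domain is an interval of the fork, and every variable owned by $e$ has its domain inside $J_e$.

A set $U$ of values encodes the assignment in which $x_i$ is true iff $b_i\in U$. For an arc $e$ of type $g$, let $z_e=|U^g\cap\{b_1,\dots,b_{\rho_e}\}|$. Consider the two arcs over $F$ that belong to an occurrence of $x_i$ or $\neg x_i$. Each of $b_1,\dots,b_{i-1}$ contributes to $z_e$ for exactly one of them. The value $b_i$ contributes once if the literal is true, and otherwise not at all. Hence along the cycle of a clause,
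\begin{equation}\label{eq:clause}
\sum_e(r_e-z_e)\ =\ 1-(\text{number of true literals in the clause}).
\end{equation}

\textbf{Soundness.}
Given a solution, let $U$ be the set of values taken by $A^{ST}$. For an arc $e$ of type $g$, the variables owned by arcs $f\preceq e$ take distinct values in $U^g\cap J_e$. By \eqref{eq:count}, $s_U(e)\ge r_e-z_e$. By Lemma~\ref{lem:surplus}(a) and \eqref{eq:clause}, every clause has a true literal.

\textbf{Completeness.}
A satisfying assignment fixes $U$ on $b_1,\dots,b_h$, and so fixes the numbers $z_e\in[0,h]$. By \eqref{eq:clause}, Lemma~\ref{lem:surplus}(b) applies to $t_e=r_e-z_e$. It extends $U$ to the blocks so that
\[
|U^g\cap J_e|\ \ge\ \sum_{f\preceq e}n_f
\]
for every arc $e$ of type $g$, and so that every block has at least $h$ values of each $U^g$.

We match $A^g$ into $U^g$, treating the arcs of type $g$ in order of increasing span. When we reach $e$, only variables of arcs $f\prec e$ have used values in $J_e$. So at least $n_e$ values of $U^g\cap J_e$ are free. If $e$ does not pass over $F$, any $n_e$ of them will do.

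Suppose that $e$ passes over $F$. Every vertex of $\Gamma$ has one entering and one leaving edge, so no two arcs of the same type share an end. The first block of $I_e$ is therefore unused so far, and it lies in the stem. Choose $n_e$ free values, including $h$ from this block. At most $h$ of the chosen values are among the $b_i$, and at least $h$ are in the stem. Give the $h$ special variables all the chosen $b_i$, and as many chosen stem values as they still need. The remaining chosen values lie in $I_e$ and go to the other variables of $e$.
\end{proof}

So enforcing BC on \oalldiff{} is NP-hard over forks. The hard instances are close to convex in two further senses.

First, list the values as the stem, then $b_1,\dots,b_h$, then the other branch. Every domain is now an interval of integers, or an interval with $b_1,\dots,b_h$ removed. Thus a single hole is enough for hardness, even if it is the same hole in every domain that has one. In a timetable, this is one period during which some of the exams cannot be held.

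Second, the graphs are chordal bipartite. Suppose there were an induced cycle of length at least six, and let $v$ be a maximal value on it. Domains are chains, so the two values at distance two from $v$ on the cycle lie below $v$. They are therefore comparable, say $v''<v'<v$. The domain that contains $v''$ and $v$ also contains $v'$, which gives a chord.

\subsection{A dichotomy}

Stars and triads turn out to be the only obstacles to tractability among minor-closed classes.

\begin{theorem}\label{thm:dich}
Fix a minor-closed class $\mathcal H$ of graphs. Consider the problem of deciding, given $H\in\mathcal H$ and an $H$-convex graph $G$, whether $G$ has a simultaneous matching. It is polynomial if $\mathcal H$ omits some star and some triad. Otherwise it is NP-complete.
\end{theorem}

\begin{proof}
\textbf{Hardness.}
If $\mathcal H$ contains all triads, apply Theorem~\ref{thm:fork}. If it contains all stars, we use the usual way of making a graph star-convex \citep[see][]{bonomo}. Take any instance and add a new value, the center of the star, to every domain. Add also a shared variable whose domain is this value alone. The answer does not change.

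\textbf{Tractability.}
Choose $t\ge3$ such that $\mathcal H$ contains neither $K_{1,t}$ nor the triad whose three legs have $t$ vertices each, not counting the center. Components of $H$ can be treated separately, so let $H$ be connected. If $H$ is a path or a cycle, use Lemma~\ref{lem:cyclic} with $Q=\emptyset$. Assume it is neither.

We first bound the number of vertices whose degree is not $2$. Bounds of this kind are known \citep{kleitman}, and a crude one is enough. No subtree of $H$ has $t$ or more leaves, since contracting its inner vertices would give a $K_{1,t}$ minor. So all degrees are below $t$, and fewer than $t$ vertices have degree $1$. Suppose $t^3$ vertices have degree at least $3$. A ball of radius $2$ has at most $t^2$ vertices, so we can greedily pick $t$ of them at pairwise distance at least $3$. The edges at these $t$ vertices form a forest. It extends to a spanning tree with at least $t+2$ leaves, a contradiction.

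Deleting the vertices of degree other than $2$ therefore leaves a number of paths that is bounded in terms of $t$. Call such a path \emph{long} if it has at least $2t$ vertices. Let $Q$ consist of all vertices outside the long paths. Then $|Q|$ is bounded in terms of $t$.

At most two edges leave any component of $H[Q]$. Otherwise, contract the component and follow three leaving edges for $t$ vertices each into long paths. These three legs are disjoint, even if two of them enter the same path from opposite ends. This gives the excluded triad as a minor.

Contracting each component of $H[Q]$ thus turns $H$ into a path or a cycle. This defines a cyclic order on $B\setminus Q$. Connected sets stay connected under contraction, so each connected set of $H$ meets $B\setminus Q$ in a cyclic interval. Let $\mathcal I$ consist of all unions of a cyclic interval and a subset of $Q$. There are $O(2^{|Q|}d^2)$ of them, and Lemma~\ref{lem:cyclic} gives a polynomial algorithm.
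\end{proof}

A single value is a connected set. In the tractable cases we can therefore test each variable/value pair in turn, and remove every value that belongs to no solution in polynomial time.

\section{Conclusions}

We have shown two limits on the tractability of two \alldiff{} constraints over intervals. Minimizing the number of unassigned variables is NP-hard, even approximately. Finding a solution remains polynomial when the line of values is closed into a cycle, but becomes NP-hard when it forks once. Both lower bounds come from drawing a directed graph with three families of nested domains. We have also shown that a weighted Hall condition is exact on convex graphs, and that it needs weights as large as $\lceil d/2\rceil$.

Several questions remain. Our inapproximability bound concerns the unassigned variables, and does not rule out an approximation scheme for the number of assigned ones. Our constructions also rely on deeply nested domains. It would be interesting to know the complexity of the deficiency when no domain strictly contains another, or when the depth of nesting is bounded.

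\end{document}
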